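# Pitch, Then Roll: A Short Proof of Generic Differential Flatness for Quadrotors with Linear Rotor Drag

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Faessler, Franchi, and Scaramuzza that position and heading are flat outputs of a quadrotor with linear rotor drag. As in their work, the three drag coefficients are arbitrary, the gyroscopic torque is a known term, and no input limits are imposed. In yaw–pitch–roll angles, the force balance is triangular: its first component gives the pitch, its second the roll, and its third the thrust. The body rates and angular accelerations then follow from the derivative of an arctangent, with no linear system to solve. The proof holds on the entire open dense set on which the original orientation formula is defined, and it finds all solutions there. An example shows that some such restriction is necessary.

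## I. Introduction

### A. Motivation

Differential flatness allows one to compute the states and inputs of a vehicle from a reference trajectory without integrating its dynamics. Faessler, Franchi, and Scaramuzza [1] showed that quadrotors keep this property under linear rotor drag, even when the drag differs along the three body axes. In that case the direction of the required thrust is not known in advance, because the drag depends on the unknown orientation.

Their proof builds the orientation from cross products. It then differentiates the dynamics and the heading constraint twice, which gives one linear system for the body rates and another for the angular accelerations.

This paper replaces that computation by two uses of the scalar equation $M\sin\chi=N\cos\chi$. We first prove flatness for the model of [1], excluding only the points where its orientation formula divides by zero. We then write out the feed-forward terms, examine the excluded points, and compare the proof with earlier ones.

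### B. Related Work

Flatness was introduced in [2] and established for the quadrotor without drag in [3]. For that model, arctangent formulas for pitch and roll are well known (see, e.g., [4]). In [1], the result of [3] was extended to the drag model of [5] and the thrust model of [6]. We take from [1] the idea of projecting the force balance onto the body axes, together with the vectors $\boldsymbol\alpha$ and $\boldsymbol\beta$ below, but we assume none of its results.

In [7] and [8], shorter derivations are given for vehicles with equal drag along the two axes of the rotor plane, using other definitions of the heading. This symmetry makes the thrust direction explicit, and the body rates are found by differentiating the orientation. We also obtain the rates by direct differentiation, but we need no symmetry.

In [9], the attitude of a tailsitter aircraft is found one Euler angle at a time, each from its own constraint. That work is the closest to ours in method. Our contribution is to observe that the asymmetric model of [1], with its own heading, has the same triangular structure, and to derive the whole theorem from it.

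## II. Nomenclature

We follow the notation of [1]. The world axes are $\mathbf x_W,\mathbf y_W,\mathbf z_W$, and gravity is $-g\mathbf z_W$ with $g>0$. The position is $\mathbf p$, and its first four derivatives are $\mathbf v,\mathbf a,\mathbf j,\mathbf s$. The orientation is $\mathbf R=[\mathbf x_B\ \mathbf y_B\ \mathbf z_B]\in SO(3)$. The body rates are $\boldsymbol\omega$, and $\hat{\boldsymbol\omega}\mathbf u=\boldsymbol\omega\times\mathbf u$.

For an angle $\psi$, let $\mathbf x_C=(\cos\psi,\sin\psi,0)^\top$ and $\mathbf y_C=(-\sin\psi,\cos\psi,0)^\top$. As in [1], the vehicle *has heading* $\psi$ if the horizontal projection of $\mathbf x_B$ is collinear with $\mathbf x_C$, that is, if

$$\mathbf y_C^\top\mathbf x_B=0. \tag{1}$$

When $\mathbf x_B$ is not vertical, this determines $\psi$ modulo $\pi$, and hence locally as a smooth function of $\mathbf R$.

We use the usual pitch $\theta$ and roll $\phi$. Condition (1) puts $\mathbf x_B$ on the unit circle of the plane spanned by $\mathbf x_C$ and $\mathbf z_W$. Then $\mathbf y_B$ lies on the unit circle of the plane spanned by $\mathbf y_C$ and $\mathbf n=\mathbf x_B\times\mathbf y_C$. Hence the orientations with heading $\psi$ are exactly

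$$\mathbf x_B=\cos\theta\,\mathbf x_C-\sin\theta\,\mathbf z_W,\qquad \mathbf n=\sin\theta\,\mathbf x_C+\cos\theta\,\mathbf z_W, \tag{2}$$

$$\mathbf y_B=\cos\phi\,\mathbf y_C+\sin\phi\,\mathbf n,\qquad \mathbf z_B=\cos\phi\,\mathbf n-\sin\phi\,\mathbf y_C. \tag{3}$$

Since $\psi$ is given, $\theta$ and $\phi$ are always unique modulo $2\pi$, so gimbal lock plays no role. In terms of rotations about the coordinate axes, $\mathbf R=\mathbf R_z(\psi)\mathbf R_y(\theta)\mathbf R_x(\phi)$. By the product rule, $\dot{\mathbf R}=\mathbf R\hat{\boldsymbol\omega}$ is equivalent to

$$\boldsymbol\omega=\mathbf R^\top\big(\dot\psi\,\mathbf z_W+\dot\theta\,\mathbf y_C+\dot\phi\,\mathbf x_B\big). \tag{4}$$

## III. Model

The model of [1] has the states $[\mathbf p,\mathbf v,\mathbf R,\boldsymbol\omega]$, the inputs $[c_{\rm cmd},\boldsymbol\tau]\in\mathbb R^4$, and the equations

$$\dot{\mathbf p}=\mathbf v, \tag{5}$$

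$$\dot{\mathbf v}=-g\mathbf z_W+c\,\mathbf z_B-\mathbf R\mathbf D\mathbf R^\top\mathbf v, \tag{6}$$

$$\dot{\mathbf R}=\mathbf R\hat{\boldsymbol\omega}, \tag{7}$$

$$\mathbf J\dot{\boldsymbol\omega}=\boldsymbol\tau-\boldsymbol\omega\times\mathbf J\boldsymbol\omega-\boldsymbol\tau_g-\mathbf A\mathbf R^\top\mathbf v-\mathbf B\boldsymbol\omega, \tag{8}$$

$$c=c_{\rm cmd}+k_h\big(\mathbf v^\top(\mathbf x_B+\mathbf y_B)\big)^2. \tag{9}$$

Here $c$ is the thrust per unit mass and $\mathbf J$ is the inertia matrix. The drag matrix $\mathbf D=\operatorname{diag}(d_x,d_y,d_z)$, the matrices $\mathbf A$ and $\mathbf B$, and the scalar $k_h$ are arbitrary constants. A *solution* consists of $C^1$ states and continuous inputs that satisfy (5)–(9).

The proof in [1] treats the gyroscopic torque $\boldsymbol\tau_g$ as known. Accordingly, we take it to be a given continuous algebraic function of the states and of $c$. If it is instead modeled as depending on $\boldsymbol\tau$, everything below holds with $\boldsymbol\tau-\boldsymbol\tau_g$ as the torque input.

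## IV. Differential Flatness

This section proves that $\mathbf p$ and $\psi$ are flat outputs. Put

$$\boldsymbol\alpha=\mathbf a+g\mathbf z_W+d_x\mathbf v,\qquad \boldsymbol\beta=\mathbf a+g\mathbf z_W+d_y\mathbf v. \tag{10}$$

We call a trajectory $(\mathbf p,\psi)$ on a time interval *regular* if $\mathbf p$ is $C^4$, $\psi$ is $C^2$, and at all times

$$(\mathbf y_C\times\boldsymbol\alpha)\times\boldsymbol\beta\neq\mathbf 0. \tag{11}$$

This condition is implicit in [1]: it says precisely that the denominators in [1, Eqs. (11), (12)] do not vanish. Its left side is analytic in $(\mathbf v,\mathbf a,\psi)$ and equals $-g^2\mathbf y_C$ at hover, so it holds on an open dense set containing hover.

**Theorem.** *For every regular trajectory $(\mathbf p,\psi)$, the model of Section III has exactly four solutions with position $\mathbf p$ and heading $\psi$, indexed by two signs. For each choice of signs, the states and inputs are fixed algebraic functions of $\mathbf p,\mathbf v,\mathbf a,\mathbf j,\mathbf s,\cos\psi,\sin\psi,\dot\psi,\ddot\psi$.*

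Thus the outputs can be prescribed freely, and once a branch is chosen they determine all states and inputs. Wherever the heading is a function of the state ($\mathbf x_B$ not vertical), this is flatness in its usual local sense.

*Proof.* Equation (5) gives $\mathbf v$. To find the orientation and the thrust, we take the components of (6) along the body axes. The first two are $\mathbf x_B^\top\boldsymbol\alpha=0$ and $\mathbf y_B^\top\boldsymbol\beta=0$. By (2) and (3), equation (6) is therefore equivalent to

$$(\mathbf z_W^\top\boldsymbol\alpha)\sin\theta=(\mathbf x_C^\top\boldsymbol\alpha)\cos\theta, \tag{12}$$

$$(\mathbf n^\top\boldsymbol\beta)\sin\phi=(-\mathbf y_C^\top\boldsymbol\beta)\cos\phi, \tag{13}$$

$$c=\mathbf z_B^\top(\mathbf a+g\mathbf z_W+d_z\mathbf v). \tag{14}$$

The only unknown in (12) is $\theta$. Once it is found, the only unknown in (13) is $\phi$. Both equations have the form $M\sin\chi=N\cos\chi$, which for $(M,N)\neq(0,0)$ means

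$$(\cos\chi,\sin\chi)=\pm\frac{(M,N)}{\sqrt{M^2+N^2}}. \tag{15}$$

The pair $(M,N)$ in (12) vanishes only if $\mathbf y_C\times\boldsymbol\alpha=\mathbf 0$, which (11) excludes. The pair in (13) vanishes only if $\mathbf x_B\times\boldsymbol\beta=\mathbf 0$. Condition (11) excludes this too, because $\mathbf x_B$ is orthogonal to $\mathbf y_C$ and $\boldsymbol\alpha$, and so is parallel to $\mathbf y_C\times\boldsymbol\alpha$.

Continuity of $\mathbf R$ forces both signs to be constant in time. Each of the four choices gives $C^2$ angles $\theta,\phi$ and a different orientation $\mathbf R$.

Each remaining equation now defines one new quantity. Equation (14) gives $c$, and (9) gives $c_{\rm cmd}$. Equation (7), in the form (4), gives $\boldsymbol\omega\in C^1$, and then (8) gives $\boldsymbol\tau$. Hence each choice of signs yields exactly one solution, and there are no others.

Finally, by (15), the entries of $\mathbf R$ are built from $\mathbf v,\mathbf a,\cos\psi,\sin\psi$ by arithmetic operations and square roots of positive quantities. Differentiating such an expression gives one of the same kind that involves one more derivative of $\mathbf p$ and $\psi$. We differentiate once for $\hat{\boldsymbol\omega}=\mathbf R^\top\dot{\mathbf R}$ and once more for $\dot{\boldsymbol\omega}$, so all states and inputs have the stated form. ∎

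As in [1], the number of rotors is irrelevant, and the result applies to any multi-rotor vehicle described by (5)–(9).

## V. Feed-Forward Terms

The proof is complete, but a controller such as that of [1] needs $\boldsymbol\omega$ and $\dot{\boldsymbol\omega}$ explicitly. Along a regular trajectory, and for either sign, (15) gives

$$\dot\chi=\frac{M\dot N-N\dot M}{M^2+N^2},\qquad \ddot\chi=\frac{M\ddot N-N\ddot M-2\dot\chi\,(M\dot M+N\dot N)}{M^2+N^2}. \tag{16}$$

We apply this first to $\theta$, with $(M,N)=(\mathbf z_W^\top\boldsymbol\alpha,\ \mathbf x_C^\top\boldsymbol\alpha)$, and then to $\phi$, with $(M,N)=(\mathbf n^\top\boldsymbol\beta,\ -\mathbf y_C^\top\boldsymbol\beta)$. The factors in these scalar products have the following derivatives.

| Vector | First derivative | Second derivative |
|---|---|---|
| $\boldsymbol\alpha$ | $\mathbf j+d_x\mathbf a$ | $\mathbf s+d_x\mathbf j$ |
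| $\boldsymbol\beta$ | $\mathbf j+d_y\mathbf a$ | $\mathbf s+d_y\mathbf j$ |
| $\mathbf x_C$ | $\dot\psi\,\mathbf y_C$ | $\ddot\psi\,\mathbf y_C-\dot\psi^2\mathbf x_C$ |
| $\mathbf y_C$ | $-\dot\psi\,\mathbf x_C$ | $-\ddot\psi\,\mathbf x_C-\dot\psi^2\mathbf y_C$ |
| $\mathbf n$ | $\dot\theta\,\mathbf x_B+\dot\psi\sin\theta\,\mathbf y_C$ | $\ddot\theta\,\mathbf x_B-\dot\theta^2\mathbf n+2\dot\psi\dot\theta\cos\theta\,\mathbf y_C+\sin\theta\,\ddot{\mathbf x}_C$ |

The body rates are then given by (4). Since $\frac{d}{dt}(\mathbf R\boldsymbol\omega)=\mathbf R\dot{\boldsymbol\omega}$, the angular accelerations are

$$\dot{\boldsymbol\omega}=\mathbf R^\top\Big(\ddot\psi\,\mathbf z_W+\ddot\theta\,\mathbf y_C+\ddot\phi\,\mathbf x_B-\dot\psi\dot\theta\,\mathbf x_C+\dot\phi\,(\dot\psi\cos\theta\,\mathbf y_C-\dot\theta\,\mathbf n)\Big). \tag{17}$$

Choosing both signs positive gives the branch that is upright at hover. This is the branch of [1], which normalizes $\mathbf y_C\times\boldsymbol\alpha$ and $\boldsymbol\beta\times\mathbf x_B$ to obtain $\mathbf x_B$ and $\mathbf y_B$. Indeed, the first product equals $M\mathbf x_C-N\mathbf z_W$ with the pitch pair, and the second equals $M\mathbf y_C+N\mathbf n$ with the roll pair.

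## VI. Singularities

Condition (11) is not an artifact of the angles. Suppose it fails at some instant. If $\mathbf y_C\times\boldsymbol\alpha=\mathbf 0$, every $\theta$ solves (12), and for each of them some $\phi$ solves (13). Otherwise, a solution of (12) has $\mathbf x_B\times\boldsymbol\beta=\mathbf 0$, and every $\phi$ solves (13). Thus (11) holds exactly when the force balance and the heading leave finitely many orientations.

Higher derivatives cannot always remove this ambiguity. Consider a vertical fall with $\dot{\mathbf v}=-g\mathbf z_W-d_x\mathbf v$ and constant $\psi$. Then $\boldsymbol\alpha=\mathbf 0$ and $\mathbf y_C^\top\boldsymbol\beta=0$, so (12) and (13) hold with $\phi=0$ and any smooth $\theta(t)$. Each such choice extends to a solution as in Section IV, and all of these solutions have the same position and heading. The theorem therefore cannot hold for all trajectories.

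## VII. Comparison to Other Proofs

Up to the projection of (6) onto the body axes, our argument agrees with that of [1]. After constructing the orientation, that proof uses fifteen further equations [1, Eqs. (16)–(30)] to reach $\boldsymbol\omega$ and $\dot{\boldsymbol\omega}$. These involve two derivatives of the drag term $\mathbf R\mathbf D\mathbf R^\top\mathbf v$, the derivative of the thrust, a separate derivation of a yaw-rate constraint, and two $3\times3$ linear systems, whose invertibility is not discussed there. None of these steps occurs here, even in the explicit formulas of Section V. It is also evident here that $\mathbf R$, $\boldsymbol\omega$, and $\dot{\boldsymbol\omega}$ do not depend on $d_z$.

The derivations in [7] and [8] assume $d_x=d_y$, so that $\boldsymbol\alpha=\boldsymbol\beta$ is parallel to the thrust axis. They do not cover the full theorem. Their direct differentiation could be applied to the frame of [1], but one would still have to verify that frame and determine the other solutions. Explicit rates would then require two derivatives of nested normalized cross products. In the angles (2) and (3), orthonormality and the heading constraint hold identically. Existence and uniqueness on each branch come from a single chain of equivalences, and the scalar formula (16) serves for both angles.

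Our proof also covers regular trajectories on which one formula of [1] needs a correction. Differentiating (1) gives

$$\omega_z\cos\phi=\dot\psi\,\mathbf x_C^\top\mathbf x_B+\omega_y\,\mathbf y_C^\top\mathbf z_B. \tag{18}$$

In [1, Eq. (25)], the factor $\cos\phi$ appears as the divisor $\|\mathbf y_C\times\mathbf z_B\|=|\cos\phi|$. The two formulas agree when $\cos\phi>0$, and in particular near upright hover. If $d_x\neq d_y$, however, (10) allows a vertical flight in which $\boldsymbol\alpha$ points up and $\boldsymbol\beta$ points down. The branch of [1] then has $\theta=0$ and $\phi=\pi$, so $\omega_z=-\dot\psi$, whereas the formula with $|\cos\phi|$ gives $+\dot\psi$.

## VIII. Conclusion

The force balance of a quadrotor with linear rotor drag is triangular in pitch, roll, and thrust. This yields the flatness theorem of [1], with explicit feed-forward terms, for arbitrary drag coefficients and all trajectories that are regular in the sense of (11). The argument relies on the drag coefficients being independent of the thrust. If $d_x$ and $d_y$ depend on $c$, the triangular structure is lost, and we do not treat that case.
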